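# A MAXIMAL INEQUALITY FOR THE EIGENCOMPONENTS OF THE CONJUGATE GRADIENT ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a positive definite system of order $n$ is solved by conjugate gradients in exact arithmetic, and resolve the errors along the eigenvectors of the matrix. One step can multiply a component by an arbitrarily large factor. We prove that if every component is replaced by the largest absolute value it takes from step $k$ onward, the resulting vector is nevertheless at most $5/4$ times as long as the $k$-th error. Nothing is assumed about the spectrum or the starting vector. For the energy norm we find the exact bound on the total growth of the components in one step, and we show that the square of the best constant in the maximal inequality is of order $\log n$. We deduce that all components decay algebraically, with any exponent $s<1$ and with order constants bounded in the sum of their squares. The time scale for each component depends only on the eigenvalues at or above its own. This conclusion fails for $s=1$.

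## 1. Introduction

Consider the system

$$Az=b, \tag{1.1}$$

in which $A$ is symmetric positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$. From a starting vector $z_0$, the method of conjugate gradients [6] produces iterates $z_k$ with errors $e_k=z-z_k$ and residuals $r_k=Ae_k$. Among the vectors $\pi(A)e_0$, where $\pi$ is a polynomial of degree at most $k$ with $\pi(0)=1$, the error $e_k$ has the least energy

$$E_k=e_k^TAe_k.$$

Our subject is the behavior of the components

$$\xi_{jk}=x_j^Te_k.$$

Stewart [13] proposed their study as a way toward a finer convergence theory than the condition number $\kappa=\lambda_1/\lambda_n$ can provide. He showed that the component belonging to a simple, isolated, extreme eigenvalue decays geometrically, with a ratio independent of $\kappa$. His order constant depends on the starting vector, and in the worst case on $\kappa$.

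Later work explained how outlying eigenvalues, converged Ritz values, and the distribution of the spectrum affect the norm of the error [1,2,15]. Individual components have been studied through formulas in the Ritz values [9]. In the theory of regularization [5,7,11], the conjugate gradient polynomial is bounded pointwise to the left of its first zero. To the right of that zero it is controlled in norm, one step at a time.

The obstacle to a general theory is that components can grow. If $A=\operatorname{diag}(L,1)$ and $e_0=(L^{-3/2},1)^T$, the first step multiplies the first component by $-(L-1)/2$. Hestenes and Stiefel [6] proved that the Euclidean norm of the error decreases, but this leaves room for the error to migrate, so that each of many eigenvectors in turn carries a large part of it.

We show that this cannot happen. Set

$$\xi^*_{jk}=\max_{i\ge k}|\xi_{ji}|,$$

where the maximizing step may differ from one eigenvector to another. We shall prove that for every $A$, $e_0$, and $k$,

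$$\Big(\sum_j(\xi^*_{jk})^2\Big)^{1/2}\le\tfrac54\,\|e_k\|. \tag{1.2}$$

Thus the errors are dominated by vectors of nearly the same length whose components all decrease monotonically.

Similar inequalities hold with weights $\lambda_j^s$ for $0<s<1$. For the energy norm ($s=1$), the Rademacher–Menshov theorem on orthogonal series [8] gives a squared constant of order $\log^2 n$. This is the only earlier result we know that applies to such maxima. We show that the true order is $\log n$.

These inequalities yield rates independent of $\kappa$ for all components at once. A special case is that, for $0\le s<1$,

$$|\xi_{jk}|\le c_j\,(1+k/j)^{-s}\quad\text{for all }j,k,\qquad \sum_jc_j^2\le\frac{256}{1-s}\,\|e_0\|^2.$$

The rate is algebraic rather than geometric, but it requires no isolation and no condition on the starting vector.

The idea of the proof is as follows. The change in $\xi_{jk}^2$ during a step is the product of a component of the step and a component of the error, and we add the absolute values of all these products. A direct use of the Cauchy–Schwarz inequality loses a factor that grows with the number of steps, and we have two ways around it. First, the step is $A$ times a positive combination of earlier errors, which leads to an inequality of Hardy type. Second, the three-term recurrence prevents the error and the normalized step from both being large on the upper part of the spectrum.

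These devices are developed in Sections 2 and 3 and combined in Section 4. Section 5 contains extremal examples, and Section 6 treats rates of convergence, including those at isolated groups of eigenvalues.

Arithmetic is exact throughout. We write $\|x\|^2=x^Tx$ and $\|x\|_A^2=x^TAx$, and $T_l$ is the Chebyshev polynomial of degree $l$. The complex Hermitian case reduces to the real one on choosing the eigenvectors so that the $\xi_{j0}$ are real.

## 2. Relations among the Iterates

Assume that $e_0\ne0$. Let $\nu\le n$ be the first index with $e_\nu=0$, and put $e_k=0$ for $k>\nu$. We use the following standard facts [6].

- The residuals $r_0,\dots,r_{\nu-1}$ are orthogonal.
- The first $k$ of them span the same space as $r_0,Ar_0,\dots,A^{k-1}r_0$, and this space contains $e_0-e_k$.
- The span of all the residuals is invariant under $A$ and contains all the errors.

For $p\le k$ the vector $e_p-e_k$ is orthogonal to $r_k$. By the symmetry of $A$,

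$$r_p^Te_k=E_{\max(p,k)}\quad\text{for all }p,k. \tag{2.1}$$

For $k<\nu$ define

$$m_k=\|r_k\|^{-2},\qquad D_k=E_k-E_{k+1}>0,\qquad d_k=\sum_{p\le k}m_pr_p,$$

and put $d_{-1}=0$. Expanding $e_k$ in the residuals gives

$$e_k=\sum_{p<\nu}m_pE_{\max(p,k)}\,r_p,\qquad e_k-e_{k+1}=D_kd_k. \tag{2.2}$$

Hence $Ad_k=(r_k-r_{k+1})/D_k$, so the $d_k$ are $A$-conjugate and $\|d_k\|_A^2=1/D_k$. It also follows from (2.2) that $\|e_k\|$ decreases and that

$$\|e_k\|^2=E_k^2\|d_{k-1}\|^2+\sum_{k\le p<\nu}m_pE_p^2. \tag{2.3}$$

Let $\hat e_i=(e_i+e_{i+1})/2$ be the error at the middle of a step. The quantities to be summed are

$$\Delta_{ji}=\xi_{j,i+1}^2-\xi_{ji}^2=-2D_i\,(x_j^Td_i)(x_j^T\hat e_i). \tag{2.4}$$

Starting from step $k$, the square of a component must reach its maximum and then fall to zero. Therefore

$$2(\xi_{jk}^*)^2\le\xi_{jk}^2+\sum_{i\ge k}|\Delta_{ji}|. \tag{2.5}$$

**Lemma 2.1.** *Let $Fx_j=\varphi_jx_j$, where $0\le\varphi_j\le1$. If $0\le k\le l<\nu$, then*

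$$\sum_{i=k}^l\sum_j\varphi_j^2|\Delta_{ji}|\le 2E_k\|Fd_{k-1}\|\max_{k\le i\le l}\|F\hat e_i\|+\sqrt2\sum_{p=k}^lm_pE_p^2.$$

*Proof.* For $k\le i\le l$ write

$$d_i=d_{k-1}+Aw_i,\qquad w_i=\sum_{p=k}^im_pe_p.$$

By (2.4) and the Cauchy–Schwarz inequality,

$$\sum_j\varphi_j^2|\Delta_{ji}|\le2D_i\|Fd_{k-1}\|\,\|F\hat e_i\|+2D_i\|w_i\|_A\|\hat e_i\|_A.$$

Since $\sum_{i\ge k}D_i=E_k$, the first terms on the right account for the first term of the lemma.

To treat the second terms, put $M_i=\sum_{p=k}^{\min(i,l)}m_p$ for $k\le i<\nu$, and put $S=\sum_{p=k}^lm_pE_p^2$. Changing the order of summation shows that

$$S=\sum_{i\ge k}M_i(E_i^2-E_{i+1}^2)=\sum_{i,q\ge k}D_iD_qM_{\min(i,q)}.$$

By convexity $\|\hat e_i\|_A^2\le(E_i+E_{i+1})/2$, whence

$$\sum_{i=k}^lD_iM_i\|\hat e_i\|_A^2\le S/2.$$

Moreover $w_i=\sum_{q\ge k}M_{\min(i,q)}D_qd_q$, whence

$$\sum_{i=k}^l\frac{D_i}{M_i}\|w_i\|_A^2=\sum_{i=k}^l\sum_{q\ge k}D_iD_q\frac{M_{\min(i,q)}^2}{M_i}\le S.$$

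A further use of the Cauchy–Schwarz inequality gives $\sum_i2D_i\|w_i\|_A\|\hat e_i\|_A\le\sqrt2\,S$. ∎

## 3. The Filter $F$

To single out the part of the spectrum above a level $t>0$, we take

$$F=A(A+tI)^{-1},\qquad\varphi_j=\frac{\lambda_j}{\lambda_j+t}.$$

In the ordering of symmetric matrices,

$$AF=A-tF,\qquad F^2\le F,\qquad tF^2\le AF. \tag{3.1}$$

Fix a step $i<\nu$ and a number $\delta\in[0,D_i]$. Set

$$d=d_i,\qquad e=e_i-\delta d,\qquad E=E_i-\delta,$$

so that $e$ lies on the segment from $e_i$ to $e_{i+1}$. Define

$$X=t\,e^TFe,\qquad Y=t\,d^TFd,\qquad\gamma=t\,e^TFd,\qquad G=E-X.$$

The numbers $m_i$ and $D_i$ may be regarded as the masses and spacings of a string of beads [4]. In that picture $G$ is a diagonal value of the Green's function, and the next lemma is a form of the classical determinant relation for the Weyl matrix (cf. [14]). We prove it directly.

**Lemma 3.1.** *With these definitions,*

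$$GY=\gamma(1-\gamma). \tag{3.2}$$

*Proof.* The assertion may be written $XY-\gamma^2=EY-\gamma$. The derivatives of $X,\gamma,E,Y$ with respect to $\delta$ are $-2\gamma,-Y,-1,0$, so neither side depends on $\delta$. We may therefore take $e=e_i$.

Choose scalars $a,a'$, not both zero, so that $y=ae+a'd$ satisfies $r_i^TFy=0$. Put $v=Fy$. Then $(A+tI)v=Ay$ is a combination of $r_i$ and $r_{i+1}$.

Let $v'$ be the orthogonal projection of $v$ on the span of $r_0,\dots,r_{i-1}$. The vector $v-v'$ is orthogonal to $r_0,\dots,r_i$, and hence to $(A+tI)v'$. Consequently

$$v'^T(A+tI)v'=v'^T(A+tI)v=v'^TAy=0,$$

and $v'=0$. Thus $v$ is orthogonal to $r_0,\dots,r_i$, and in particular $d^TFy=0$. It follows that the matrix

$$\begin{pmatrix}r_i^TFe&r_i^TFd\\ t\,d^TFe&t\,d^TFd\end{pmatrix}=\begin{pmatrix}G&1-\gamma\\ \gamma&Y\end{pmatrix}$$

is singular. In evaluating its entries we have used (3.1) and $r_i^Td=1$. ∎

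Since $\|e\|_A^2=E_i-2\delta+\delta^2/D_i\le E$, it follows from (3.1) that

$$G\ge e^TAFe\ge t\|Fe\|^2,\qquad Y\ge t\|Fd\|^2. \tag{3.3}$$

We draw three conclusions.

First, $GY\ge0$, so $\gamma\ge0$. Hence *$e^TFe$ does not increase along the polygon $e_0,e_1,\dots,e_\nu$.*

Second, $GY\le1/4$, so $\|Fe\|\,\|Fd\|\le1/(2t)$. Taking $e=\hat e_i$ and using (2.4), we obtain

$$\sum_j\varphi_j^2|\Delta_{ji}|\le D_i/t. \tag{3.4}$$

Third, $GY\le\gamma\le\sqrt{XY}$, so $G\sqrt Y\le\sqrt X$. At the end of step $k-1$ this gives

$$(E_k-t\,e_k^TFe_k)\,\|Fd_{k-1}\|\le(e_k^TFe_k)^{1/2}, \tag{3.5}$$

which is trivially true for $k=0$ as well.

## 4. The Main Result

**Theorem 4.1.** *Let conjugate gradients be applied in exact arithmetic to a positive definite system of order $n$, from any starting vector. Let $\xi_{jk}=x_j^Te_k$, $\xi^*_{jk}=\max_{i\ge k}|\xi_{ji}|$, and $E_k=\|e_k\|_A^2$. Then the following hold for every $k$ with $e_k\neq0$.*

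*In the Euclidean norm,*

$$\sum_j(\xi_{jk}^*)^2\le\frac{25}{16}\sum_j\xi_{jk}^2. \tag{4.1}$$

*For every $t>0$,*

$$\sum_j\Big(\frac{\lambda_j}{\lambda_j+t}\Big)^2(\xi_{jk}^*)^2\le6\sum_j\frac{\lambda_j}{\lambda_j+t}\,\xi_{jk}^2. \tag{4.2}$$

*The energy gained in one step by the components that grow satisfies*

$$\sum_j\lambda_j\max\{\xi_{j,k+1}^2-\xi_{jk}^2,\,0\}\le(E_k-E_{k+1})\operatorname{artanh}\frac{E_{k+1}}{E_k}. \tag{4.3}$$

*Finally, with $\kappa=\lambda_1/\lambda_n$,*

$$\sum_j\lambda_j(\xi_{jk}^*)^2\le\Big(1+\tfrac12\log\big(2\min\{n,\kappa\}\big)\Big)E_k. \tag{4.4}$$

*Proof of (4.1).* Apply Lemma 2.1 with $F=I$ and $l=\nu-1$. Put $a=E_k\|d_{k-1}\|/\|e_k\|$. By (2.3) and the monotonicity of $\|e_i\|$,

$$\sum_{i\ge k}\sum_j|\Delta_{ji}|\le\big(2a+\sqrt2\,(1-a^2)\big)\|e_k\|^2\le\frac3{\sqrt2}\,\|e_k\|^2. \tag{4.5}$$

The result follows from (2.5), since $(1+3/\sqrt2)/2<25/16$.

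*Proof of (4.2).* Let $F$ be the filter of Section 3, and put $\psi=e_k^TFe_k$. Every point $e$ of the polygon from $e_k$ onward satisfies

$$\|Fe\|^2\le e^TFe\le\psi. \tag{4.6}$$

We bound $\sum_{i\ge k}\sum_j\varphi_j^2|\Delta_{ji}|$ by dividing the steps into two classes. By (3.4), the steps with $E_i\le4t\psi$ contribute at most $4\psi$ in all.

The other steps, if there are any, form a range $k\le i\le l$ on which $E_i>4t\psi$. In this case (3.5) gives

$$E_k\|Fd_{k-1}\|\le\tfrac43\sqrt\psi.$$

For $k\le p\le l$, the relations (2.1), (3.1), and (4.6) give

$$r_p^TFe_k=E_p-t\,e_p^TFe_k\ge E_p-t\psi\ge\tfrac34E_p.$$

The vectors $\sqrt{m_p}\,r_p$ are orthonormal, so by Bessel's inequality

$$\sum_{p=k}^lm_pE_p^2\le\tfrac{16}9\|Fe_k\|^2\le\tfrac{16}9\psi.$$

Using these bounds in Lemma 2.1 and adding the two classes, we find

$$\sum_{i\ge k}\sum_j\varphi_j^2|\Delta_{ji}|\le\Big(4+\tfrac83+\tfrac{16\sqrt2}9\Big)\psi<10\psi.$$

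Now (2.5) and (4.6) give (4.2).

*Proof of (4.3).* In Section 3 take $i=k$ and $e=\hat e_k$. Write $D=D_k$ and $E=(E_k+E_{k+1})/2$, and regard $G$ and $Y$ as functions of $t$. The derivative of $t\varphi_j$ is $\varphi_j^2$, so

$$G'=-\|Fe\|^2,\qquad Y'=\|Fd\|^2.$$

As $t$ runs from $0$ to $\infty$, $G$ decreases from $E$ to $E-\|e\|_A^2=D/4$, while $Y$ increases from $0$ to $\|d\|_A^2=1/D$.

Since $\int_0^\infty\varphi_j^2\,dt=\lambda_j$, it follows from (2.4) that for any positive continuous function $u(t)$,

$$\frac1D\sum_j\lambda_j|\Delta_{jk}|\le\int_0^\infty2\sqrt{-G'Y'}\,dt\le\int_0^\infty\Big(-uG'+\frac{Y'}u\Big)dt.$$

Choose $u=\max\{2Y,1/E\}$. Because $GY\le1/4$, we have $u\le\max\{1/(2G),1/E\}$. The last integral is therefore at most

$$\int_{D/4}^E\max\Big\{\frac1{2G},\frac1E\Big\}dG+\int_0^{1/D}\min\Big\{\frac1{2Y},E\Big\}dY.$$

Since $2E\ge D$, each of these integrals equals $\frac12+\frac12\log(2E/D)$. Thus

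$$\sum_j\lambda_j|\Delta_{jk}|\le D\big(1+\log(2E/D)\big).$$

But $\sum_j\lambda_j\Delta_{jk}=-D$. Hence the positive terms add up to at most $\frac12D\log(2E/D)$, which is the right side of (4.3).

*Proof of (4.4).* The number $(\xi^*_{jk})^2$ is at most $\xi_{jk}^2$ plus the sum of all subsequent increases. By (4.3),

$$\sum_j\lambda_j(\xi_{jk}^*)^2\le E_k+\frac12\sum_{k\le i<\nu}D_i\log\frac{2E_i}{D_i}.$$

The last sum has at most $n$ terms, and $E_i\le E_k$. By the concavity of the logarithm it is at most $E_k\log 2n$.

A conjugate gradient step also gains at least as much as a step of steepest descent, so $D_i\ge\|r_i\|^2/\lambda_1\ge E_i/\kappa$. Hence the sum is also at most $E_k\log2\kappa$. ∎

When $k=0$, the number $a$ in (4.5) vanishes. The increases of all the $\xi_{jk}^2$, over all eigenvectors and the whole run, then total at most

$$\tfrac12(\sqrt2-1)\|e_0\|^2<0.21\,\|e_0\|^2.$$

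In particular, the components that ever reach $M>1$ times their initial size carry at most the fraction $0.21/(M^2-1)$ of $\|e_0\|^2$. The example in Section 1 shows that the constant in (4.1) cannot be replaced by one. We do not claim that the constants in (4.1) and (4.2) are the best.

If (4.2) is multiplied by $t^{s-1}$, where $0<s<1$, and integrated over $(0,\infty)$, the weights on the two sides become $\Gamma(s)\Gamma(2-s)\lambda_j^s$ and $\Gamma(s)\Gamma(1-s)\lambda_j^s$. Hence

$$\sum_j\lambda_j^s(\xi_{jk}^*)^2\le\frac6{1-s}\sum_j\lambda_j^s\xi_{jk}^2. \tag{4.7}$$

The inequality (4.3) says that when the energy stagnates, so does its distribution over the spectrum. For a step that removes a small fraction $\eta$ of the energy, the Cauchy–Schwarz inequality would allow a fraction of order $\sqrt\eta$ to pass from some eigenvectors to others. The true bound is about $\frac12\eta\log(2/\eta)$.

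## 5. Extremal Examples

The energies and the residual norms can be prescribed independently [10], and we need an explicit form of this fact. Let $E_0>\dots>E_n=0$ and $m_0,\dots,m_{n-1}>0$ be given. Choose orthogonal vectors $r_i$ with $\|r_i\|^2=1/m_i$, put $r_n=0$, and define the positive definite matrix

$$A=\sum_{i<n}\frac{(r_i-r_{i+1})(r_i-r_{i+1})^T}{D_i}. \tag{5.1}$$

Define $e_k$ by (2.2). Then $(r_i-r_{i+1})^Te_k$ is $D_i$ for $i\ge k$ and zero otherwise, so $Ae_k=r_k$. Since $r_{k+1}=r_k-D_kAd_k$, the vectors $r_0,\dots,r_{k-1}$ span the Krylov space of dimension $k$. This space contains $e_0-e_k$ and is orthogonal to $r_k$. Thus the $e_k$ are the conjugate gradient errors.

The vectors $y_i=A^{1/2}e_i$ have inner products $E_{\max(i,k)}$, whatever the masses $m_i$ may be. We may therefore identify $y_i$ with the indicator function of $(0,E_i)$ in $L^2(0,E_0)$. Since $I=\sum m_ir_ir_i^T$,

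$$A^{-1}=\sum_im_iy_iy_i^T,\qquad\lambda_j\xi_{ji}^2=(x_j^Ty_i)^2.$$

Now arrange the nonzero levels $E_i$ in any order that begins with $E_0$. Give them the masses $1,\omega^{-1},\omega^{-2},\dots$ in that order, and let $\omega\to\infty$.

The sum of the first $p+1$ terms of $A^{-1}$ has nonzero eigenvalues at least a constant times $\omega^{-p}$, and the remainder has norm $O(\omega^{-p-1})$. Hence the eigenvalues of $A$ have the exact orders $1,\omega,\omega^2,\dots$, and the invariant subspace of the $p+1$ smallest tends to the span of the first $p+1$ indicators. Up to sign, the eigenvectors therefore tend to the Gram–Schmidt orthonormalization of the indicators.

The first of these orthonormal functions is constant. Each later one arises when a level $c$ is inserted between adjacent levels $a<b$ already present, zero being counted as present. It is a Haar function: it is supported on $(a,b)$, is constant on either side of $c$, and has mean zero. For the corresponding eigenvector,

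$$\lambda_j\xi_{ji}^2\to H(E_i)^2, \tag{5.2}$$

where $H$ is continuous, vanishes outside $(a,b)$, is linear on $[a,c]$ and on $[c,b]$, and satisfies

$$H(c)^2=\frac{(c-a)(b-c)}{b-a}.$$

**Theorem 5.1.** *For each $\theta\in(0,1)$, the ratio of the two sides of (4.3) has supremum one over all systems and steps with $E_{k+1}/E_k=\theta$. For $n=2^L$, the supremum of $\sum_j\lambda_j(\xi^*_{j0})^2/E_0$ over systems of order $n$ is at least $1+\frac14\log_2n$.*

*Proof.* For the first assertion put $D=2(1-\theta)/(1+\theta)$ and $a_p=(D/2)^{p/N}$ for $p=0,\dots,N$. Use the nonzero levels

$$1+a_0,\quad1+a_1,\ 1-a_1,\quad\dots,\quad1+a_N,\ 1-a_N$$

in this order. The step from energy $1+a_N$ to energy $1-a_N$ has ratio $\theta$ and decrease $D$.

The level $1-a_p$ is inserted between $1-a_{p-1}$ and $1+a_p$. During the step in question, the corresponding $H^2$ increases by

$$\frac{a_{p-1}-a_p}{2a_p(a_{p-1}+a_p)}\big[(a_p+a_N)^2-(a_p-a_N)^2\big]=D\tanh\frac{\log(2/D)}{2N}.$$

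As $N\to\infty$, the sum of these $N$ increases tends to $\frac12D\log(2/D)=D\operatorname{artanh}\theta$.

For the second assertion take $E_i=1-i/n$, in the order $1,\frac12,\frac14,\frac34,\frac18,\dots$. The constant function contributes $1$. Bisecting an interval contributes a quarter of its length, so each of the $L$ generations contributes $\frac14$. ∎

Thus the coefficient $\frac12$ of $\log n$ in (4.4) cannot be reduced below $1/(4\log2)>0.36$. In particular, (4.7) has no analogue for $s=1$ with an absolute constant.

## 6. Rates of Convergence

Let $h_j$ be the least degree of a polynomial $P$ with

$$P(0)=1,\qquad|P(\lambda_i)|\le\tfrac12\quad(i=1,\dots,j).$$

This number does not involve the eigenvalues below $\lambda_j$. Placing zeros at the $p$ largest eigenvalues and using a Chebyshev polynomial for the others shows that

$$h_j\le j,\qquad h_j\le p+\Big\lceil\sqrt{\lambda_{p+1}/\lambda_j}\,\Big\rceil\quad(0\le p<j). \tag{6.1}$$

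**Theorem 6.1.** *Let $0\le s<1$. For every positive definite $A$ and every $e_0$ there are numbers $c_j$ such that*

$$|\xi_{jk}|\le c_j\Big(1+\frac k{h_j}\Big)^{-s}\quad\text{for all }j,k,\qquad\sum_jc_j^2\le\frac{256}{1-s}\,\|e_0\|^2.$$

*For $s=1$ the statement is false with any absolute constant in place of $256/(1-s)$.*

*Proof.* We first bound the energy. Define the nondecreasing function

$$K(\tau)=\sum_i\min\{\lambda_i,\tau^2/\lambda_i\}\,\xi_{i0}^2.$$

We claim that for each integer $l\ge2$,

$$E_k\le K(4\lambda_j/l^2)\quad\text{when }k\ge lh_j. \tag{6.2}$$

Write the polynomial defining $h_j$ as $P(\lambda)=\prod_i(1-\zeta_i\lambda)$. Replacing $\zeta_i$ by the nearest point of $[0,1/\lambda_j]$ does not increase $|1-\zeta_i\lambda|$ for $\lambda\ge\lambda_j$, so we may suppose that every $\zeta_i$ lies in that interval.

Put $\rho=\sum\zeta_i$. On $[0,\lambda_j]$ we have $\max\{0,1-\rho\lambda\}\le P(\lambda)\le1$. Hence $\rho\ge1/(2\lambda_j)$, and $|P|\le1$ on the whole spectrum.

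Compose $P$ with the Fejér kernel by setting

$$\pi(\lambda)=\frac{1-T_l(P(\lambda))}{l^2\rho\lambda}.$$

This polynomial has degree less than $lh_j$, and $\pi(0)=1$. With $\tau=4\lambda_j/l^2\le\lambda_j$, it satisfies $0\le\pi(\lambda)\le\tau/\lambda$ on the spectrum. Since $|T_l'|\le l^2$ on $[-1,1]$, it also satisfies $\pi(\lambda)\le1$ for $0<\lambda\le\lambda_j$. Thus $0\le\pi(\lambda)\le\min\{1,\tau/\lambda\}$ on the spectrum, and (6.2) follows from the minimum property of $e_k$.

We next pass from the energy to the maxima. From (2.5), (3.4), and $\varphi_j^2\le\lambda_j/(4t)$,

$$\sum_{\lambda_j\ge t}(\xi_{jk}^*)^2\le4\sum_j\varphi_j^2(\xi_{jk}^*)^2\le\frac{5E_k}{2t}.$$

Writing $(\lambda_j/t)^s=1+\int_1^{\lambda_j/t}sy^{s-1}dy$ and using this bound at each level $ty$, we get

$$\sum_{\lambda_j\ge t}(\lambda_j/t)^s(\xi_{jk}^*)^2\le\frac{5E_k}{2t(1-s)}. \tag{6.3}$$

Now let $c_j=\max_k(1+k/h_j)^s|\xi_{jk}|$. For each integer power $t$ of two, let $k(t)$ be the first index with $E_{k(t)}\le K(2t)$.

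If $k<2h_j$, then $(1+k/h_j)^{2s}\le9$. Otherwise put $l=\lfloor k/h_j\rfloor\geq2$, and choose the power of two with $t<4\lambda_j/l^2\le2t$. Then $k\ge k(t)$ by (6.2), and

$$\lambda_j>t,\qquad(1+k/h_j)^2\le4l^2<16\lambda_j/t.$$

It follows that

$$c_j^2\le9(\xi_{j0}^*)^2+16\sum_{t<\lambda_j}(\lambda_j/t)^s(\xi^*_{j,k(t)})^2.$$

Summing over $j$ and using (4.1) and (6.3), we obtain

$$\sum_jc_j^2\le15\|e_0\|^2+\frac{80}{1-s}\sum_t\frac{K(2t)}{2t}.$$

For any $\lambda>0$, the sum of $\min\{\lambda/t,t/\lambda\}$ over the powers of two is at most $3$. The last sum is therefore at most $3\|e_0\|^2$, which proves the first assertion.

For the second assertion, let $B$ be the matrix of order $2^L$ in the second part of the proof of Theorem 5.1, with $\omega$ large. Choose an integer $k\ge2$ with $k^2\ge\|B\|$. Precede the levels of $B$ by $k$ new ones,

$$E_i=3-\frac{i+1}k\qquad(0\le i<k),$$

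with $m_i=1/k$ for $i<k-1$ and $m_{k-1}=1$.

By (5.1), the resulting matrix $A$ is the sum of a block diagonal matrix $\operatorname{diag}(A',B)$ with $\|A'\|\le4k^2$ and a term of norm $2$. By (2.3), $\|e_0\|^2\le20$. Since $\lambda_1\le6k^2$, the bound (6.1) gives $(k/h_j)^2\ge\lambda_j/24$. For $s=1$, any admissible constants must therefore satisfy

$$24\,c_j^2\ge\max_{i\ge k}\lambda_j\xi_{ji}^2. \tag{6.4}$$

Let $\mu$ be an eigenvalue of $B$ other than the smallest, and let $v$ be its unit eigenvector, extended by zeros. Let $i\ge k$ be the index of the level $c$ associated with it in (5.2). As $\omega\to\infty$,

$$\mu\to\infty,\qquad\|r_i\|^2=O(\mu),\qquad(v^Tr_i)^2/\mu\to H(c)^2.$$

Let $\Pi$ be the spectral projector of $A$ for $[\mu/2,2\mu]$. Since $\|(A-\mu I)v\|\le2$, we have $\|v-\Pi v\|\le4/\mu$, and so

$$\sum_{\mu/2\le\lambda_j\le2\mu}\lambda_j\xi_{ji}^2\ge\frac{\|\Pi r_i\|^2}{2\mu}\ge\tfrac12H(c)^2-o(1).$$

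For large $\omega$ these intervals are disjoint, and the numbers $H(c)^2$ add up to $L/4$. By (6.4), $\sum_jc_j^2\ge L/192-o(1)$, and $L$ is arbitrary. ∎

We return finally to isolated eigenvalues. Geometric bounds for them can also be freed from the starting vector, provided we allow a few exceptional stretches of the iteration. The argument uses the band structure of polynomials in a tridiagonal matrix, a device familiar from decay estimates for spectral projectors [3].

**Theorem 6.2.** *Let all but $m$ of the eigenvalues of $A$ lie in $[\alpha,\beta]$, where $\alpha<\beta$. Let the other $m$ satisfy $|2\lambda-\alpha-\beta|\ge\sigma(\beta-\alpha)$ with $\sigma>1$, and let $\Pi$ be their spectral projector. For every starting vector and every integer $l\ge1$, there are at most $m$ blocks of $2l+1$ consecutive indices outside which*

$$\|\Pi r_k\|\le\frac{\|r_k\|}{T_l(\sigma)}. \tag{6.5}$$

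*If the $m$ eigenvalues exceed $\beta$, then also $\|\Pi e_k\|\le\|e_k\|/T_l(\sigma)$ outside these blocks.*

*Proof.* Put

$$Q=T_l\Big(\frac{2A-(\alpha+\beta)I}{\beta-\alpha}\Big)^2.$$

If (6.5) fails, then $r_k^TQr_k>\|r_k\|^2$. Since $Q$ is a polynomial of degree $2l$ in $A$, we have $r_i^TQr_k=0$ when $|i-k|>2l$.

Suppose that (6.5) failed at $m+1$ indices with mutual distances exceeding $2l$. Then $v^TQv>\|v\|^2$ for every nonzero $v$ in the span of the corresponding residuals. But this span contains a nonzero $v$ with $\Pi v=0$, and for that vector $v^TQv\le\|v\|^2$.

Hence, if we repeatedly start a block at the first failure not yet covered, at most $m$ blocks are used. The last assertion holds because multiplication by $A$ cannot decrease the share of a vector that belongs to the $m$ largest eigenvalues. ∎

The positions of the blocks depend on the starting vector, and the theorem does not locate them. Their number and length do not depend on the starting vector, on $\kappa$, or on the gaps among the isolated eigenvalues.
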